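# Minimizing the Width of SUM Bounds on (k,e)-Anonymous Tables

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A table anonymized by permutation answers a SUM query with an interval, whose width depends on how the tuples were partitioned. Existing algorithms for $(k,e)$-anonymity optimize the ranges of the groups instead of this width. We ask which $(k,e)$-anonymous partition minimizes the width itself, in the worst case over queries that select arbitrary sets of tuples.

We show that the partitions searched by the existing algorithms can lose a factor linear in the number $n$ of tuples. Although the data lie on a line, the new problem is strongly NP-hard for every fixed $k\ge2$, even when all sensitive values are distinct. We then give deterministic $(1+\varepsilon)$-approximation algorithms that meet both privacy parameters exactly. The running time is $n^{O(k/\varepsilon)}$, and $n^{O(1/\varepsilon)}$ for every $k$ if the values are distinct. For unbounded $k$ and repeated values, time $n^{O(\varepsilon^{-2}\log^3 n)}$ suffices.

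## 1. INTRODUCTION

Koudas, Srivastava, Yu and Zhang [10] protect a numerical sensitive attribute by dividing a table into groups and shuffling the attribute within each group. Their privacy goal, $(k,e)$-anonymity, asks that every group have at least $k$ distinct values and a range of at least $e$. An analyst can see how many tuples a query selects from each group, and so obtains guaranteed lower and upper bounds on the answer.

The publisher would like these bounds to be close. In [10], the partition minimizes either the sum of the group ranges, in $O(n^2)$ time, or the largest range, in $O(n^6)$ time. The largest range is exactly the worst-case width for AVERAGE, MIN and MAX. Neither criterion measures the width for SUM, where the uncertainties of many tuples add up. This leaves a question that, to our knowledge, has not been studied: *which partition gives the narrowest SUM bounds, and can it be found efficiently?*

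One might expect an easy answer. The worst-case width equals the total distance of the values from their group medians. If groups only need $k$ tuples, this quantity can be minimized in linear time on sorted data [14]. The parameter $e$ changes the problem, because it makes groups compete for tuples lying far from their medians. Our results are as follows.

- The algorithms of [10] only consider partitions in which at most two ranges meet at any point. For fixed $k$, this restriction costs a factor $\Theta(n)$ in the worst case (Theorem 1).
- Minimizing the width is strongly NP-hard for every fixed $k\ge2$, even for distinct values (Theorem 2).
- There is a polynomial-time approximation scheme when $k$ is fixed or the values are distinct. In these cases the problem can be solved exactly in polynomial time if the data span only a constant multiple of $e$ (Theorem 3).
- There is a quasi-polynomial-time approximation scheme for all inputs (Theorem 4).

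Thus, for each fixed $k\geq 2$, the problem has a polynomial-time approximation scheme but no fully polynomial one unless P = NP.

Section 2 gives an example and section 3 fixes notation. Section 4 defines the problem and compares it with the earlier criteria. Sections 5 and 6 contain the hardness proof and the algorithms. Sections 7 and 8 discuss related work and open questions.

## 2. EXAMPLES

Consider 306 salaries, in thousands of dollars. Each of 50, 51, 52, 60, 61 and 62 occurs once, and each of 54, 56 and 58 occurs 100 times. Let $k=3$ and $e=10$. Figure 1 compares two partitions.

| groups | sum of ranges | worst-case SUM width |
|---|---|---|
| all tuples together | 12 | 430 |
| $\{50,54^{\times100},60\}$, $\{51,56^{\times100},61\}$, $\{52,58^{\times100},62\}$ | 30 | 30 |

**Figure 1: Two (3,10)-anonymous partitions**

The first partition uniquely minimizes the sum of ranges, but the second is over fourteen times more accurate in the worst case. All three ranges of the second partition overlap, and this is necessary. Every admissible range contains 56. With only two groups, one of the frequent salaries is not a group's chosen median, and the width is at least 200.

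## 3. BACKGROUND

We identify each tuple with its sensitive value, so the input is a multiset $D$ of $n$ rational numbers. Its distinct values are $y_1<\dots<y_d$, with multiplicities $\mu_1,\dots,\mu_d$. Put $n_t=\mu_1+\dots+\mu_t$.

DEFINITION 3.1 ([10]). *A partition of $D$ is $(k,e)$-anonymous if each group $G$ has at least $k$ distinct values and $\mathrm{range}(G)=\max G-\min G\ge e$.*

We assume that $k\ge2$, that $e>0$, and that such a partition exists. The first two assumptions exclude only the trivial case $(1,0)$. Indeed, $k=1$ and $k=2$ are equivalent when $e>0$, and for $k\ge2$ we can replace $e=0$ by the smallest gap between distinct values. Running times omit a factor polynomial in the bit length of the input.

As in the arbitrary query model of [10], a *query* may select any subset of the tuples. If it selects $h$ tuples of $G$, then $G$ contributes its $h$ smallest values to the lower bound on the sum and its $h$ largest values to the upper bound. The *width* of the query is the difference between the two bounds.

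We use the following standard fact about matching on a line.

FACT 3.1. *Let two multisets of reals have the same size, and let $F(x)$ and $F'(x)$ count their elements that are at most $x$. Matching them in sorted order minimizes the total distance, and this minimum equals $\int|F(x)-F'(x)|\,dx$.*

## 4. THE MINIMUM WIDTH PROBLEM

Let $W(P)$ be the largest width of a SUM query under the partition $P$.

PROBLEM 4.1 (MINIMUM WIDTH). *Given $D$, $k$ and $e$, find a $(k,e)$-anonymous partition $P$ that minimizes $W(P)$.*

We write OPT for the minimum. The next lemma gives a formula for $W$, and shows that $W$ also reflects the accuracy of random queries.

LEMMA 4.1. *We have*
$$W(P)=\sum_{G\in P}\ \min_c\sum_{x\in G}|x-c|.$$
*If a query selects each tuple independently with probability $p$, its expected width is between $2p(1-p)W(P)$ and $W(P)$.*

PROOF. Let $G$ consist of $g_1\le\dots\le g_s$. With $h$ tuples selected, it contributes $\sum_{j\le\min(h,s-h)}(g_{s+1-j}-g_j)$ to the width. This is largest for $h=\lfloor s/2\rfloor$, when it equals the total distance from a median. The number $h$ can be chosen separately in each group, which gives the formula.

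For the second claim, pair $g_j$ with $g_{s+1-j}$. The width is at least the sum of the differences of those pairs from which exactly one tuple is selected. Each pair has this property with probability $2p(1-p)$. □

Call a partition *thin* if no point lies in three of the intervals $[\min G,\max G]$. Both criteria of [10] have thin optimal solutions, and the algorithms given there rely on this.

THEOREM 1. *A $(k,e)$-anonymous partition minimizing the sum of ranges has width at most $(n/2)\,\mathrm{OPT}$. For each fixed $k\ge2$, there are arbitrarily large inputs on which every thin $(k,e)$-anonymous partition has width $\Omega(n)\cdot\mathrm{OPT}$.*

PROOF. A group contributes between $\mathrm{range}(G)$ and $(n/2)\,\mathrm{range}(G)$ to $W$. This proves the first claim.

For the second, let $e=k$. Take three copies of each of $0,1,\dots,k$, and $M$ extra copies of each of $0,1,2$. Every admissible group contains $0$ and $k$, so a thin partition has at most two groups. Choose an integer median for each. One of $0,1,2$ is not chosen, so the width is at least $M$.

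Now form three groups, each with one copy of every value and all the extra copies of one value. Their width is at most $3k(k+1)$, while $n=3M+3(k+1)$. □

## 5. HARDNESS

The reduction has three steps. We express a width budget as a covering condition, introduce a hard system of equations, and encode that system on the line.

### 5.1 Anchors and Covers

Let $e\ge4$ be an integer. Let $S$ and $C$ be disjoint finite sets of integers, whose elements we call *light points* and *anchors*. Put $m=|C|$, $W_0=m(e-2)+|S|$ and $M=W_0+k$. Let $D(S,C)$ contain each light point once and each anchor $M$ times.

DEFINITION 5.1. *A cover assigns to each anchor $c$ a pair $\{a,a+e\}\subseteq S$ that spans it, meaning $a<c<a+e$. The pairs must be disjoint, and every unused light point must be at distance 1 from an anchor.*

LEMMA 5.1. *If a cover exists, then $D(S,C)$ has a partition of width at most $W_0$ in which each group contains all copies of an anchor and that anchor's pair. Conversely, if some partition has all ranges at least $e$ and width at most $W_0$, then a cover exists.*

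PROOF. Given a cover, group each anchor's copies with its pair, and add each unused light point to the group of an adjacent anchor. The width is at most $me+|S|-2m=W_0$.

For the converse, choose as the center of each group a median belonging to it. Every anchor is a center, since otherwise its copies would cost at least $M>W_0$.

In a group $G$, set aside one smallest and one largest tuple. Together they cost $\mathrm{range}(G)\ge e$. Every other light point costs at least 1 unless it is the center. Thus $G$ costs at least $e-2+|G\cap S|$ if its center is an anchor, and at least $e-3+|G\cap S|$ otherwise.

Since $e\ge4$, the budget $W_0$ forces exactly $m$ groups, one per anchor, each meeting its bound with equality. Equality means that the two tuples set aside are light and differ by $e$, and that all other light points are at distance 1 from the center. □

### 5.2 Prefix Systems

DEFINITION 5.2. *A prefix system has variables $z_1,\dots,z_N\in\{0,1\}$ and rounds $0,\dots,T-1$. Variable $j$ is alive during an interval of rounds $[s_j,t_j]$, and $V_r$ is the set of indices alive in round $r$. Round $r$ specifies integers $0\le j_r\le N$ and $0\le K_r\le|V_r|$, and imposes the equation*
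$$\sum_{j\in V_r,\ j\le j_r}z_j=K_r.$$

LEMMA 5.2. *Solvability of prefix systems is NP-hard, even if every $s_j$ is even, every $t_j$ is odd, and $j_r=K_r=0$ for all even $r$.*

PROOF. We reduce from one-in-three 3SAT without negations, which is NP-complete [4, LO4]. Given triples $\{u,v,w\}$, that problem asks for $\xi_1,\dots,\xi_\nu\in\{0,1\}$ with $\xi_u+\xi_v+\xi_w=1$ for every triple.

List four auxiliary variables per triple first, followed by $\xi_1,\xi_1',\dots,\xi_\nu,\xi_\nu'$. The last $2\nu$ variables are always alive. In the first $\nu$ rounds no auxiliary variable is alive, and we require the prefix ending at $\xi_i'$ to have sum $i$, for $i=1,\dots,\nu$. This says that $\xi_i+\xi_i'=1$ for all $i$.

Each triple then gets five consecutive rounds. Its auxiliary variable $\eta_i$ is alive in the $i$-th and $(i+1)$-th of them. In the first, third and fifth, the prefixes ending at $\xi_u$, $\xi_v$ and $\xi_w$ must have sums $u$, $v$ and $w$, respectively. In the other two, the prefix of auxiliary variables must have sum 1. These equations reduce to
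$$\eta_1+\xi_u=1,\quad \eta_1+\eta_2=1,\quad \eta_2+\eta_3+\xi_v=1,\quad \eta_3+\eta_4=1,\quad \eta_4+\xi_w=1.$$
Their alternating sum is $\xi_u+\xi_v+\xi_w=1$. When that holds, they are solved by $\eta=(1-\xi_u,\ \xi_u,\ \xi_w,\ 1-\xi_w)$.

Finally, insert before each round a new round with the same variables alive and $j_r=K_r=0$. □

### 5.3 The Construction

Take a system as in Lemma 5.2. The construction below places a polynomial number $\Lambda$ of *fresh* points. Set $U=3(\Lambda+1)$ and $e=8(N+1)U$. Placing the $i$-th fresh point *near* a multiple $z$ of $U$ means putting it at $z+3i$, which lies in $(z,z+U)$. A *fixed pair near $z$* consists of light points $a$ and $a+e$, with $a$ fresh and near $z$.

- Variable $j$ has a *column* of light points $ie+jU$, for $2s_j\le i\le2t_j+2$. In a round $r$ in which $j$ is alive, its *low pair* starts at $2re+jU$ and its *high pair* starts at $(2r+1)e+jU$.
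- Each endpoint $x=ie+jU$ of a column has an anchor $x+1$ and a fixed pair near $(i-\frac14)e$. Note that $i$ is divisible by 4.
- Round $r$ has $K_r$ fresh *test anchors* near $2re+j_rU$.
- Round $r$ also has $|V_r|-K_r$ *relays*. A relay consists of a fresh anchor near $(2r+1)e+j_rU$, a fresh anchor near $(2r+\frac32)e$, and a fixed pair near $(2r+\frac34)e$. This pair spans both anchors.

Considering residues modulo $U$ and $e$, the only light pairs at distance $e$ are the fixed, low and high pairs. Considering residues modulo 3, the only light points at distance 1 from an anchor are the column endpoints.

LEMMA 5.3. *A cover exists if and only if the prefix system is solvable.*

PROOF. Given a solution, use all fixed pairs. In column $j$, use all low pairs if $z_j=1$ and all high pairs otherwise. This leaves just one endpoint of each column unused. Each endpoint anchor takes its own fixed pair.

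In round $r$, exactly $K_r$ used low pairs have $j\le j_r$. They span the test anchors, and we assign them there. Give each of the other $|V_r|-K_r$ used column pairs of the round to its own relay. A low pair with $j>j_r$ spans the relay's first anchor, and a high pair spans the second. The relay's fixed pair takes the remaining anchor.

Conversely, take a cover. It uses every fixed pair. A column has an odd number of points and only its endpoints may be unused, so exactly one endpoint is unused. Hence the column uses all its low pairs or all its high pairs. Set $z_j=1$ in the first case and $z_j=0$ in the second.

Fix an odd round $r$, and let $Z$ be the left side of its equation. Call an anchor or a used pair *early* if it belongs to a round before $r$, or is the anchor or fixed pair of an endpoint $ie+jU$ with $i<2r$. No endpoint has $|i-2r|<2$, since $r$ is odd. Each round $r'$ has $2|V_{r'}|-K_{r'}$ anchors and equally many used pairs. So there are equally many early anchors and early pairs, say $E$.

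Let $\mathcal C$ consist of the early anchors and the test anchors of round $r$. Let $\mathcal S$ consist of the early pairs and the $Z$ used low pairs of round $r$ with $j\le j_r$. The coordinates give two facts.

- All anchors in $\mathcal C$ lie below $2re+(j_r+1)U$, while all used pairs outside $\mathcal S$ start at or above this point.
- All pairs in $\mathcal S$ end at or below $(2r+1)e+j_rU$, while all anchors outside $\mathcal C$ lie above this point.

The cover therefore matches $\mathcal C$ bijectively with $\mathcal S$. Thus $E+K_r=E+Z$, and the equation holds. The equations of even rounds are trivial. □

THEOREM 2. *For every fixed $k\ge2$, the minimum width problem is strongly NP-hard, even when the values are pairwise distinct integers. It has no fully polynomial approximation scheme unless P = NP.*

PROOF. In $D(S,C)$, replace the copies of each anchor $c$ by $c+i/(3mM^2)$ for $0\le i<M$. All values are now distinct. The total displacement is below $1/3$, so the width of any partition and the range of any group change by less than $1/3$.

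If a cover exists, Lemma 5.1 gives a partition of width at most $W_0+1/3$. It is $(k,e)$-anonymous, because $M\ge k$ and the light points have not moved.

Conversely, take a $(k,e)$-anonymous partition of width at most $W_0+1/3$ and undo the displacement. By integrality, its ranges are at least $e$ and its width is at most $W_0$. So a cover exists.

Multiplying by $3mM^2$ makes all numbers polynomially bounded integers, and Lemmas 5.2 and 5.3 complete the reduction. Widths are then polynomially bounded integers too, so a fully polynomial scheme would find the optimum. □

## 6. APPROXIMATION SCHEMES

In the construction above, columns carry information over many multiples of $e$. We show that, at small cost, this information can be reduced to two integers at regular intervals. Between these cuts the problem can be solved by dynamic programming.

Let $\kappa=2$ if the values are pairwise distinct, and $\kappa=k$ otherwise.

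DEFINITION 6.1. *A solution is a partition into groups of at least $k$ tuples, with a center and a core for each group. The center is a value of $D$. The core consists of $\kappa$ tuples of the group with distinct values, of which the first (smallest) and last (largest) differ by at least $e$. The other tuples are spare. The cost is the total distance of all tuples from their centers.*

The partition of a solution is $(k,e)$-anonymous, and its width is at most the cost. By Lemma 4.1, the least cost is OPT. A solution with $m$ groups costs at least $me$.

Let $A(x)$ and $B(x)$ count the cores whose first and last values, respectively, are at most $x$. Then
$$B(x+e)\le A(x)\quad\text{for all }x. \tag{1}$$

### 6.1 Cutting the Range Constraint

Fix an integer $L\ge1$. The *windows* are the intervals $J_q=[qe,(q+1)e)$ for $q\in\mathbb Z$. Given $\sigma\in\{0,\dots,L-1\}$, the *cut windows* are those with $q\equiv\sigma\pmod L$.

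DEFINITION 6.2. *A fence on a window $J$ is a function $\phi(x)=p+\min(s,N_J(x))$, where $p,s\in\{0,\dots,n\}$ and $N_J(x)$ counts the tuples in $J$ that are at most $x$. Functions $A,B$ satisfying (1) are $\sigma$-fenced if every cut window $J$ has a fence with*
$$B(x+e)\le\phi(x)\le A(x)\quad\text{for all }x\in J. \tag{2}$$

LEMMA 6.1. *For some $\sigma$, there is a $\sigma$-fenced solution of cost at most $(1+4/L)\,\mathrm{OPT}$. If no tuple lies in a cut window, every solution is $\sigma$-fenced.*

PROOF. Start with an optimal solution having $m$ groups. Choose $\sigma$ so that at most $m/L$ first tuples lie in cut windows. We treat the cut windows one at a time.

Let $J=[z,z+e)$ be a cut window, with tuples $x_1\le x_2\le\cdots$. At any moment, let $s$ be largest such that $x_1,\dots,x_s$ are all first tuples. Call a group $G$ *bad* if its first tuple $a$ lies in $J$, is not among $x_1,\dots,x_s$, and its last core value is below $z+2e$.

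If $G$ is bad, then $v=x_{s+1}$ satisfies $v\le a$ and is not a first tuple. We make $v$ the first tuple of $G$ by exchanging its role with that of a core tuple $w$ of $G$.

- If $v$ is spare or has the same value as $a$, take $w=a$.
- Otherwise $v<a$, and $v$ is in the core of another group $H$, but is not first there. So at most $\kappa-2$ core values of $H$ exceed $v$. The first $\kappa-1$ core values of $G$ all exceed $v$. One of them is therefore absent from the core of $H$, and we take it as $w$.

In both cases group sizes are preserved and cores keep distinct values. The first value of $G$ does not increase and stays in $J$. No other first tuple changes, and no last value decreases. We therefore still have a solution, and its cost has grown by at most $2(w-v)<4e$.

The group $G$ never becomes bad again. Hence there are at most $m/L$ exchanges over all cut windows, and they cost at most $4em/L\le(4/L)\,\mathrm{OPT}$.

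When $J$ has no bad group, let $p$ count the first tuples below $z$. For $x\in J$ we have $A(x)\ge p+\min(s,N_J(x))$. A group counted by $B(x+e)$ has first value at most $x$ and last value below $z+2e$. Its first tuple thus lies below $z$ or among $x_1,\dots,x_s$. This proves (2).

Later exchanges only increase $A$ and decrease $B$, so (2) persists. A window without tuples has no bad group, which gives the last claim. □

### 6.2 Sweeping Several Windows at Once

Both algorithms describe a solution by a sequence of states. A *program* has a finite state set $\Sigma$ and costs $f_t(s_{t-1},s_t)\in[0,\infty]$ for $t=1,\dots,d$, computable in polynomial time. A *run* is a sequence $s_0,\dots,s_d$ of finite total cost. Each state has coordinates $A$ and $B$, which start at 0 and are nondecreasing along every run.

Let $\tau(x)$ be the number of distinct values that are at most $x$. A run defines $A(x)$ and $B(x)$ as the coordinates of $s_{\tau(x)}$. We call the run *legal* if (1) holds.

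LEMMA 6.2. *If a $\sigma$-fenced run exists, then in time $(n|\Sigma|)^{O(L)}$ we can find a legal run that costs no more than any $\sigma$-fenced run.*

PROOF. By monotonicity, it suffices to impose (1) on the set $X=\{y_t-e:1\le t\le d\}$. Introduce a fence variable $\phi_q$ for each cut window that meets $X$. At points of $X$ in cut windows, impose the two inequalities (2) in place of (1). Every run satisfying these constraints is legal, and every $\sigma$-fenced run satisfies them. Each constraint and cost term involves at most two variables.

Associate with $s_t$ the closed interval $[y_t,y_{t+1}]$, where $y_0=-\infty$ and $y_{d+1}=\infty$. For a cut index $q$ and an offset $\rho\in[0,e)$, form a *bag*. It contains $\phi_q$ and $\phi_{q+L}$, if present, and every $s_t$ whose interval contains one of the points
$$ie\quad(q<i\le q+L+1),\qquad ie+\rho\quad(q<i\le q+L).$$
A bag has at most $4L+4$ variables.

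Every constraint and cost term lies within a bag. The states $s_{t-1}$ and $s_t$ meet at the point $y_t$. For $x=ie+\rho$ with $q<i<q+L$, inequality (1) lies in bag $(q,\rho)$. For $x=qe+\rho$, the two inequalities (2) lie in bags $(q,\rho)$ and $(q-L,\rho)$.

Order the bags lexicographically. Each variable then occurs in consecutive bags. This is clear for fences. A state whose interval contains no multiple of $e$ occurs for one $q$ and an interval of offsets. Any other state occurs, for all $\rho$, exactly for those $q$ such that its interval meets $[(q+1)e,(q+L+1)e]$.

Now sweep through the $O(n)$ positions at which a variable enters or leaves. For every assignment to the current bag, keep the least cost of the terms already passed, subject to the constraints already passed. This is nonserial dynamic programming [3], with tables of size $(n|\Sigma|)^{O(L)}$. □

### 6.3 Fixed k or Distinct Values

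We use states $(h_1,\dots,h_\kappa,\gamma,u)\in\{0,\dots,n\}^{\kappa+2}$, with $A=h_1$ and $B=h_\kappa$. At step $t$, the coordinate $h_j$ counts the cores whose $j$-th value is at most $y_t$. The coordinate $\gamma$ counts the groups whose center is at most $y_t$, and $u$ counts the spare tuples of those groups.

A run starts at zero and ends with $h_1=\dots=h_\kappa=\gamma=m$ and $u=n-\kappa m$, for some $m$. All coordinates are nondecreasing. Writing $\Delta$ for the increase at step $t$, we require:

1. $\sum_j\Delta h_j\le\mu_t$;
2. $h_{j+1}(t)\le h_j(t-1)$ for $j<\kappa$;
3. $\Delta u\ge(k-\kappa)\Delta\gamma$, and $\Delta u=0$ if $\Delta\gamma=0$.

The cost of the run is
$$\sum_{t=1}^{d-1}(y_{t+1}-y_t)\Big(\sum_j|h_j(t)-\gamma(t)|+\Big|n_t-\sum_jh_j(t)-u(t)\Big|\Big). \tag{3}$$

Call a solution *sorted* if its groups are numbered so that the centers are nondecreasing, and so are the $j$-th core values for each $j$.

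LEMMA 6.3. *Every solution gives a legal run of no greater cost. Every legal run gives a sorted solution of equal cost. Both conversions preserve $A$ and $B$.*

PROOF. The counts of a solution satisfy the stated conditions. Apply Fact 3.1 to each core position and to the spare tuples. It shows that (3) is at most the cost of the solution.

Given a legal run, put $\Delta h_j$ copies of $y_t$ into list $j$ at each step $t$. Condition 1 lets us make the lists disjoint. Give group $i$ the $i$-th smallest center and the $i$-th smallest tuple of each list. By condition 2, its core values increase strictly. If its last value is $b$, then $i\le B(b)\le A(b-e)$, so its first value is at most $b-e$.

By condition 3, we can distribute $\Delta u$ places among the groups centered at $y_t$, with at least $k-\kappa$ for each. Fill all places with the remaining tuples in sorted order. By Fact 3.1, the cost is (3). □

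THEOREM 3. *For $0<\varepsilon\le1$, a $(k,e)$-anonymous partition of width at most $(1+\varepsilon)\,\mathrm{OPT}$ can be found in time $n^{O(\kappa/\varepsilon)}$. An optimal one can be found in time $n^{O(\kappa\cdot\mathrm{range}(D)/e)}$. Here $\kappa=2$ if the values are distinct, and $\kappa=k$ otherwise.*

PROOF. Take $L=\lceil4/\varepsilon\rceil$, apply Lemma 6.2 for each $\sigma$, and convert the cheapest run found. Lemmas 6.1 and 6.3 give the ratio.

For the exact algorithm, take $L=\lfloor\mathrm{range}(D)/e\rfloor+3$. The data meet fewer than $L$ windows. For some $\sigma$, therefore, no tuple lies in a cut window, and an optimal solution is already $\sigma$-fenced. □

### 6.4 Unbounded k with Repeated Values

Now let $\kappa=k$. To avoid storing $k$ counters, we let groups have too few or too many distinct values, and charge for the repair.

DEFINITION 6.3. *A draft has centers $c_1\le\dots\le c_m$ among the values of $D$, and sets $I_t\subseteq\{1,\dots,m\}$ with $|I_t|\le\mu_t$ and $\sum_t|I_t|=km$. Each group in $I_t$ holds one copy of $y_t$. Every group must hold two values that differ by at least $e$. The remaining tuples are spare and are assigned to groups arbitrarily.*

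Let $k_i$ be the number of values held by group $i$, and let $\gamma(t)$ again count the centers that are at most $y_t$. The *cost* of a draft is the total distance of the tuples from their centers, plus the penalty
$$\sum_{t=1}^{d-1}(y_{t+1}-y_t)\,\Big|\sum_{i\le\gamma(t)}(k_i-k)\Big|.$$

LEMMA 6.4. *A draft can be converted in polynomial time into a $(k,e)$-anonymous partition whose width is at most the cost of the draft.*

PROOF. Place $k_i-k$ surplus units at $c_i$ if $k_i>k$, and $k-k_i$ deficit units if $k_i<k$. By Fact 3.1, they can be matched with total distance equal to the penalty.

Process the matched pairs in turn. Suppose the surplus belongs to group $h$ and the deficit to group $i$. Then $h$ holds at least $k+1$ values and $i$ holds at most $k-1$.

If $h$ holds a value, other than its two extremes, that $i$ does not hold, move that value to $i$. Otherwise $i$ holds exactly the non-extreme values of $h$. These values then span at least $e$, so we can move the smallest value of $h$ instead.

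Either move preserves the range condition and increases the total distance by at most $|c_h-c_i|$. At the end, every group holds $k$ distinct values. □

The cost of a draft can be expressed through a few counts. Put
$$H(t)=\sum_{t'\le t}|I_{t'}|,\qquad R_t^+=\sum_{t'\le t}\big|I_{t'}\cap(\gamma(t),m]\big|,\qquad R_t^-=\sum_{t'>t}\big|I_{t'}\cap[1,\gamma(t)]\big|.$$
Exactly $R_t^++R_t^-$ held tuples are separated from their centers by the gap $(y_t,y_{t+1})$. Also, $\sum_{i\le\gamma(t)}k_i=H(t)-R_t^++R_t^-$. Define $u(t)$ as before. If the spare tuples are assigned in sorted order, the cost per unit length of this gap is
$$R_t^++R_t^-+\big|H(t)-R_t^++R_t^--k\gamma(t)\big|+\big|n_t-H(t)-u(t)\big|. \tag{4}$$

Expression (4) is nondecreasing in each of $R_t^+$ and $R_t^-$, with slope at most 2. It is also at least their sum. So it suffices to know upper estimates of these two numbers with small relative error.

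THEOREM 4. *For every input and $0<\varepsilon\le1$, a $(k,e)$-anonymous partition of width at most $(1+\varepsilon)\,\mathrm{OPT}$ can be found in time $n^{O(\varepsilon^{-2}\log^3n)}$.*

PROOF. *Estimates.* Build a binary tree on the leaves $1,\dots,d$, in this order, with at most $\lambda=\lceil\log_2n\rceil+1$ levels. Put $\delta=\varepsilon/\lambda$. Let $\langle x\rangle$ denote $x$ rounded up to a power of $1+\delta$, with $\langle0\rangle=0$. Leaf $t$ carries two functions of $j\in\{0,\dots,m\}$:
$$r^+(j)=\big\langle|I_t\cap(j,m]|\big\rangle,\qquad r^-(j)=\big\langle|I_t\cap[1,j]|\big\rangle.$$
An inner node carries the rounded sums of its children's functions.

Each function overestimates the corresponding exact count by a factor of at most $(1+\delta)^\lambda\le1+2\varepsilon$. It is monotone and bounded by $3n$, so it is described by $O(\delta^{-1}\log n)$ breakpoints.

Estimate $R_t^+$ by adding $r^+(\gamma(t))$ over leaf $t$ and the left siblings along its path to the root. Estimate $R_t^-$ by adding $r^-(\gamma(t))$ over the right siblings. Substituting these estimates multiplies (4) by a factor between 1 and $1+4\varepsilon$.

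*The program.* State $s_t$ records $m,A,B,\gamma,H,u$. For $t\ge1$, it also records the functions of the nodes on the path from leaf $t$ to the root, and of their siblings. Thus $|\Sigma|=n^{O(\varepsilon^{-1}\log^3n)}$. We impose the following conditions.

1. The number $m$ is constant. The other five counters start at 0 and are nondecreasing. They end with $A=B=\gamma=m$, $H=km$ and $u=n-km$.
2. At step $t$ we have $\Delta H\le\mu_t$, and $\Delta u=0$ if $\Delta\gamma=0$.
3. Consecutive states agree on the tree nodes they share. Each inner node on the path carries the rounded sums of its children's functions.
4. The functions of leaf $t$ arise from some set $I_t$ of size $\Delta H$ that contains all integers in $(A(s_{t-1}),A(s_t)]$ and $(B(s_{t-1}),B(s_t)]$.

Condition 4 can be tested, and $I_t$ found, by a reachability computation on the pairs $(j,|I_t\cap[1,j]|)$. Step $t<d$ costs $y_{t+1}-y_t$ times the estimate of (4), and step $d$ costs nothing.

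*Correctness.* Each tree node is recorded in consecutive states, so a run labels the whole tree consistently. In a legal run, group $i$ holds the values at which $A$ and $B$ first reach $i$. By (1), these differ by at least $e$. A legal run therefore yields a draft of no greater cost, to which we apply Lemma 6.4.

Conversely, Lemmas 6.1 and 6.3 give a sorted $\sigma$-fenced solution of cost at most $(1+4/L)\,\mathrm{OPT}$. Let $I_t$ consist of the groups with $y_t$ in their core. This gives a draft with zero penalty, and sortedness gives condition 4. Hence some $\sigma$-fenced run costs at most $(1+4\varepsilon)(1+4/L)\,\mathrm{OPT}$.

Apply Lemma 6.2 for every $\sigma$, with $L=\lceil1/\varepsilon\rceil$, and rescale $\varepsilon$ by a constant. □

## 7. RELATED WORK

The privacy model, the query bounds and the two range criteria are due to Koudas et al. [10]. Anatomy [15] is a similar publishing method, which optimizes a reconstruction error under $\ell$-diversity. Li, Tao and Xiao [11] study proximity breaches, in which most values of a group lie close together. Such groups are allowed by $(k,e)$-anonymity, and figure 1 shows that minimizing the width can favor them. Our results concern the original definition and give no stronger privacy guarantee.

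The closest optimization problem is univariate microaggregation, where groups have only a minimum size. Hansen and Mukherjee [7] solve it in polynomial time for squared error. Stamm and Schaub [14] obtain linear time on sorted data for several costs, including the cost in Lemma 4.1. Both rely on optimal groups being contiguous, which fails here by Theorem 1. Hochbaum [8] studies ranges as objectives to be minimized. Clustering with lower bounds on size [1] or diversity [12] has been studied in general metrics. Ge et al. [5] prove NP-hardness for multidimensional clustering with size and variance constraints. We know of no earlier hardness result or approximation scheme for the median cost under a lower bound on the range.

Several of our tools are standard. The choice of cut windows is the shifting technique of Baker [2] and of Hochbaum and Maass [9]. Lemma 6.4 adapts the classical row-balancing exchange for 0–1 matrices [13] so that it preserves ranges. Geometric rounding of monotone functions is common in approximation schemes; see Halman et al. [6].

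## 8. CONCLUSION

Optimizing a permuted table for SUM queries behaves differently from optimizing its ranges. Good partitions may need more overlap than earlier algorithms allow, and finding the best one is strongly NP-hard. For fixed $k$ or distinct values, any constant ratio above 1 is nevertheless achievable in polynomial time without relaxing $k$ or $e$.

When $k$ is unbounded and values repeat, our scheme is only quasi-polynomial, and we do not know whether a polynomial one exists. The exponents in our running times are large, and we have not implemented the algorithms. A practical algorithm with a constant ratio would be a useful next step.

## 9. REFERENCES

[1] G. Aggarwal, T. Feder, K. Kenthapadi, S. Khuller, R. Panigrahy, D. Thomas, and A. Zhu. Achieving Anonymity via Clustering. *ACM Transactions on Algorithms*, 6, 2010.

[2] B.S. Baker. Approximation Algorithms for NP-Complete Problems on Planar Graphs. *Journal of the ACM*, 41(1), 1994.

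[3] U. Bertelè and F. Brioschi. *Nonserial Dynamic Programming*. Academic Press, 1972.

[4] M.R. Garey and D.S. Johnson. *Computers and Intractability*. Freeman, 1979.

[5] R. Ge, M. Ester, W. Jin, and I. Davidson. Constraint-Driven Clustering. In *ACM SIGKDD Conference*, 2007.

[6] N. Halman, D. Klabjan, M. Mostagir, J. Orlin, and D. Simchi-Levi. A Fully Polynomial-Time Approximation Scheme for Single-Item Stochastic Inventory Control with Discrete Demand. *Mathematics of Operations Research*, 34(3), 2009.

[7] S.L. Hansen and S. Mukherjee. A Polynomial Algorithm for Optimal Univariate Microaggregation. *IEEE Transactions on Knowledge and Data Engineering*, 15(4), 2003.

[8] D.S. Hochbaum. Algorithms and Complexity of Range Clustering. arXiv:1805.04984, 2018.

[9] D.S. Hochbaum and W. Maass. Approximation Schemes for Covering and Packing Problems in Image Processing and VLSI. *Journal of the ACM*, 32(1), 1985.

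[10] N. Koudas, D. Srivastava, T. Yu, and Q. Zhang. Aggregate Query Answering on Anonymized Tables. Conference version in *IEEE International Conference on Data Engineering*, 2007.

[11] J. Li, Y. Tao, and X. Xiao. Preservation of Proximity Privacy in Publishing Numerical Sensitive Data. In *ACM SIGMOD Conference*, 2008.

[12] J. Li, K. Yi, and Q. Zhang. Clustering with Diversity. arXiv:1004.2968, 2010.

[13] H.J. Ryser. Combinatorial Properties of Matrices of Zeros and Ones. *Canadian Journal of Mathematics*, 9, 1957.

[14] F.I. Stamm and M.T. Schaub. Faster Optimal Univariate Microaggregation. arXiv:2401.02381, 2024.

[15] X. Xiao and Y. Tao. Anatomy: Simple and Effective Privacy Preservation. In *International Conference on Very Large Data Bases*, 2006.
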